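\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\AG}{\mathrm{AG}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Coded Caching for Relay Networks from Affine Geometries and Resolvable Steiner Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Ramamoorthy gave a coded caching scheme for relay networks whose users form a resolvable design, such as an affine plane or an affine geometry. We ask how small the server-to-relay rate can be on these designs. Suppose there are $K$ users, $N$ files, caches of size $M$ and $r$ relays per user, and put $n=\min\{K,N,N/M\}$. When the relays and users are the points and $d$-flats of an affine space over $\F_q$, we achieve rate $O_d((1-M/N)n^{d/(d+1)}/r)$. We prove a matching lower bound for schemes whose server is linear over a finite field of the same characteristic as $\F_q$, with arbitrary caches, relays and decoders. On every resolvable Steiner system we achieve $O((1-M/N)\sqrt n/r)$. We prove a matching lower bound for linear schemes that exist, with one file length, in infinitely many characteristics. On the plane over $\F_q$ with $N\ge K$ and $M/N=1/(q+1)$, the optimal rate in either class is $\Theta(q^{-1/2})$, whereas the earlier scheme has rate $1/2$ and the cut-set bound is $O(1/q)$. Our scheme needs very long files.
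\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, a server uses the content stored by its users to make one transmission useful to many of them. If each user can store $M$ of the $N$ files, then rate $N/M$ suffices on a shared link, however many users there are. Much less is understood when the server reaches the users through relays and each user hears only $r$ of them \cite{Ji}.

Tang and Ramamoorthy \cite{TR} showed that if the relay sets of the users form a resolvable design, then every relay can run its own copy of the scheme of \cite{MN}. Besides certain combination networks, they pointed to affine planes and affine geometries as examples. Their rate depends on the design only through its two degrees. This leaves open how much the rest of the design is worth: what is the best rate on an affine plane, or on an affine geometry?

Later work has concentrated on combination networks. There, MDS coded placement removes the need for resolvability \cite{ZY}, and asymmetric placement gives further gains \cite{Asym}. Wan et al.\ \cite{IE} cancel interference across relays when $M=N/K$, and refine the cut-set bound for uncoded placement. The schemes of \cite{SMK,SRDS} apply to more general relay networks. To our knowledge, the order of the optimal rate on affine planes or geometries has not been determined, even for linear schemes.

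\subsection{Main contributions}
Let $K$ be the number of users, $\mu=M/N$ and $n=\min\{K,N,N/M\}$.
\begin{itemize}
\item On the network of $d$-flats of $\F_q^m$, the optimal server-to-relay rate is $\Theta_d((1-\mu)n^{d/(d+1)}/r)$ among schemes whose server is linear in the characteristic of $\F_q$. For even $q$, this class contains every scheme whose server sends XORs of file bits. For unrestricted schemes the same order holds, with constants that also depend on $q$.
\item On every resolvable Steiner system, the optimal rate is $\Theta((1-\mu)\sqrt n/r)$ among linear schemes that exist, with one file length, in infinitely many characteristics. The constants are absolute, and the lower bound for this class holds on every resolvable $2$-design.
\item One scheme with uncoded placement gives both upper bounds. Its relay-to-user rate is within a factor $4(d+1)$ of the minimum, where $d=1$ for Steiner systems. Its subpacketization is far larger than that of \cite{TR}.
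\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:scheme} gives the scheme. Section~\ref{sec:perf} proves the two lower bounds and compares the rates. Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation and Background}
\label{sec:model}
We use the network model of \cite{TR}. A server has one link to each of $h$ relays, indexed by $[h]=\{1,\dots,h\}$. Each of the $K$ users is identified with the set $u\subset[h]$ of relays that it hears. These sets are distinct and have size $r$, where $2\le r<h$. The network is \emph{resolvable} if the users split into parallel classes, each of which partitions $[h]$. There are then $\tK=Kr/h$ classes.

\begin{definition}
The network is a \emph{$2$-design} if every two relays have exactly $\lambda$ common users, for some $\lambda\ge1$. It is a \emph{Steiner system} if $\lambda=1$.
\end{definition}

\begin{example}
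Let $q$ be a prime power and $1\le d<m$. In the network $\AG(m,d,q)$, the relays are the points of $\F_q^m$ and the users are its $d$-flats, i.e., its affine subspaces of dimension $d$. This is a resolvable $2$-design with $h=q^m$ and $r=q^d$, and it is a Steiner system when $d=1$. Other resolvable Steiner systems include the non-Desarguesian affine planes and the Kirkman triple systems.
\end{example}

The server holds $N$ files, each consisting of $F$ symbols of a finite field $\F$. In the placement phase, each user stores at most $MF$ symbols computed from the library. We take $M\in[0,N]$ rational. In the delivery phase, user $u$ requests file $\sigma_u$, and all nodes learn the requests. The server sends at most $R_1F$ symbols to each relay. From these, each relay computes at most $R_2F$ symbols for each of its users. Every user must recover its file exactly, for all libraries and all requests. Throughout,
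\[
\mu=M/N,\qquad n=\min\{K,N,N/M\},
\]
with $N/0=\infty$.

\begin{definition}
A scheme has a \emph{linear server} if, for each choice of requests, the server-to-relay signals are $\F$-linear in the library. Its other maps may be arbitrary. The scheme is \emph{linear} if all its maps are $\F$-linear. A triple $(M,R_1,R_2)$ is \emph{generically achievable} if, for some fixed $F$ and infinitely many primes $p$, it is attained by a linear scheme over some field of characteristic $p$.
\end{definition}

A scheme built from sums of subfiles and MDS codes, and valid over every large enough field, gives a generically achievable triple. This includes the scheme of \cite{TR} once its XORs are read as sums. When $\tK\mu$ is an integer, the rates stated in \cite[Theorem 1]{TR} are
\begin{equation}
\label{eq:TR}
R_1=\frac{1-\mu}{r}\min\Big\{\frac{\tK}{1+\tK\mu},N\Big\},\quad R_2=\frac{1-\mu}{r}.
\end{equation}
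Here $R_1$ is within a factor two of $(1-\mu)\min\{n,\tK\}/r$.

\section{Proposed Caching Scheme}
\label{sec:scheme}
The server first forms the signal that it would send over one link shared by all $K$ users. This signal is at most $n$ times as long as the part that any one user needs. We give each user its part without sending the whole signal to any relay. The only geometric fact that this needs is that $d+1$ suitable relays identify a user.

A \emph{slot} is a tuple $(A_0,\dots,A_d)$ of sets of relays. It \emph{serves} $u$ if there are relays $i_k\in A_k$, $0\le k\le d$, such that $u$ is the only user containing all of them. Fix positive integers $n_0,\dots,n_d$ and let $J=[n_0]\times\dots\times[n_d]$.

The next lemma is the main step. Arranging the data in a box is familiar from private information retrieval \cite{CGKS}. Making boundary losses negligible by using a long range of monomials is borrowed from interference alignment \cite{CJ}.

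\begin{lemma}
\label{lem:slot}
For each $\epsilon>0$ there is an integer $L$, depending only on $\epsilon,h,n_0,\dots,n_d$, with the following property. Suppose that the server holds vectors $Y_j^\ell\in\F^b$ for $j\in J$ and $\ell\in[L]$, and that $\Lambda_{u,j}$ are arbitrary $b\times b$ matrices known to all nodes. For every slot there is a linear code by which each served user $u$ obtains
\[
\sum_{j\in J}\Lambda_{u,j}Y_j^\ell\qquad\text{for all }\ell\in[L].
\]
For each $k$ with $i\in A_k$, relay $i$ receives at most $(1+\epsilon)bL|J|/n_k$ symbols and sends at most $(1+\epsilon)bL$ symbols to each of its users. Nothing else is sent.
\end{lemma}

\begin{IEEEproof}
Introduce variables $z_{k,i,a}$ for $1\le k\le d$, $i\in[h]$ and $a\in[n_k]$, and let $v$ be their number. Choose $T$ with $(1+1/T)^v\le1+\epsilon$ and put $L=T^v$. Regard $Y_j^1,\dots,Y_j^L$ as the coefficients of an $\F^b$-valued polynomial $Y_j$ of degree less than $T$ in each variable.

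For each served user $u$, fix a tuple $(i_0^u,\dots,i_d^u)\in A_0\times\dots\times A_d$ that identifies it. For $k\ge1$, let $D_{k,i,a}$ be the formal derivative in $z_{k,i,a}$. Let $D_{0,i,a}$ be multiplication by the matrix polynomial
\[
f_{i,a}=\sum_{\substack{u\text{ served}\\ i_0^u=i}}\ \sum_{\substack{j\in J\\ j_0=a}}\Lambda_{u,j}\prod_{k=1}^d z_{k,i_k^u,j_k}.
\]
Different users have different tuples, so the pairs $(u,j)$ in this sum give different monomials.

Fix a served user $u$ and $j\in J$, and write $D_k=D_{k,i_k^u,j_k}$. By the product rule, the commutator $[\partial,f]=\partial\circ f-f\circ\partial$ of a derivative with multiplication by $f$ is multiplication by the derivative of $f$. Therefore
\begin{equation}
\label{eq:comm}
[D_d,[\,\dots,[D_1,D_0]\dots]]=\Lambda_{u,j}.
\end{equation}

The server sends to each relay $i\in A_k$ the polynomials
\begin{equation}
\label{eq:send}
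\sum_{j_k\in[n_k]}D_{k,i,j_k}Y_j ,
\end{equation}
one for each of the $|J|/n_k$ values of the other coordinates of $j$.

Expand the left side of (\ref{eq:comm}). It is a signed sum of products, each of which contains $D_0,\dots,D_d$ once in some order. The orders and signs do not depend on $j$. Apply one such product to $Y_j$ and sum over $j$. If its rightmost factor is $D_k$, then its other factors do not depend on $j_k$. So relay $i_k^u$ can compute this sum linearly from (\ref{eq:send}).

Relay $i_k^u$ adds, with their signs, all the sums whose rightmost factor is $D_k$, and sends the resulting polynomial to $u$. By (\ref{eq:comm}), the $d+1$ polynomials that $u$ receives add up to $\sum_j\Lambda_{u,j}Y_j$.

Each transmitted polynomial involves at most one multiplication by an $f_{i,a}$ in each term. It thus has degree at most $T$ in each variable, and occupies at most $b(T+1)^v\le(1+\epsilon)bL$ symbols.
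\end{IEEEproof}

\begin{example}
Let $d=1$, so that the $Y_{j_0j_1}$ form an array, and let $u$ be identified by $i\in A_0$ and $i'\in A_1$. Write $f_{j_0}=f_{i,j_0}$ and $\partial_{j_1}=D_{1,i',j_1}$. Relay $i$ holds the column sums $C_{j_1}=\sum_{j_0}f_{j_0}Y_{j_0j_1}$. Relay $i'$ holds the row sums $B_{j_0}=\sum_{j_1}\partial_{j_1}Y_{j_0j_1}$. The user obtains
\[
\sum_{j_1}\partial_{j_1}C_{j_1}-\sum_{j_0}f_{j_0}B_{j_0}=\sum_{j}\Lambda_{u,j}Y_{j}.
\]
Thus an array of $n$ blocks costs each relay about $\sqrt n$ blocks, however many users are served through it.
\end{example}

Algorithm~\ref{alg} summarizes the full scheme. Its slots are specified in the proof below.

\begin{algorithm}[t]
\caption{Caching with delivery by commutators}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Placement phase}
\STATE If $n=N$, cache the first $\mu F$ symbols of each file at every user. Otherwise use the placement of \cite{MN} for $K$ users.
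\STATE \textbf{Delivery phase}
\STATE Form the shared-link signal and cut it into blocks $Y_j$, $j\in J$.
\STATE Encode each block across the slots with the same MDS code.
\STATE In each slot, use Lemma~\ref{lem:slot} with matrices $\Lambda_{u,j}$ that select the symbols needed by $u$.
\STATE Each user decodes the MDS code and then its file.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:ach}
Let the network be $\AG(m,d,q)$, or let it be a resolvable Steiner system and set $d=1$. Over every finite field there is a linear scheme with uncoded placement for which
\begin{align*}
R_1&\le16(d+1)(1-\mu)\,n^{d/(d+1)}/r,\\
R_2&\le4(d+1)(1-\mu)/r.
\end{align*}
These rates are also generically achievable.
\end{theorem}

\begin{IEEEproof}
Assume $\mu<1$, since otherwise nothing is sent. For now, let $n_0,\dots,n_d$ be any positive integers with $|J|\ge n$.

\emph{The shared-link signal.} We split the files into many short pieces and treat each piece as a separate instance. In each instance we need the following. If a user lacks $b$ symbols of its file, then it can decode from its cache and a vector $\sum_j\Lambda_{u,j}Y_j$, where the $Y_j\in\F^b$ are linear in the library.

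If $n=N$, the blocks $Y_j$ are the uncached parts of the $N$ files, padded with zero blocks. The matrix $\Lambda_{u,j}$ is the identity for the requested file and zero otherwise.

If $n<N$, we use the scheme of \cite{MN} with an integer parameter $t$. An instance has one symbol $W_{l,B}$ for each file $l$ and each set $B$ of $t$ users, and the users in $B$ cache it. The signal consists of the sums $\sum_{u\in C}W_{\sigma_u,C\setminus\{u\}}$ over the sets $C$ of $t+1$ users. User $u$ lacks $b=\binom{K-1}{t}$ symbols and decodes them from the $b$ sums with $u\in C$.

We share memory between $t=\lfloor K\mu\rfloor$ and $t=\lfloor K\mu\rfloor+1$. The value $t=K$ needs no delivery. In the other cases the signal has $bK/(t+1)\le b\min\{K,1/\mu\}=bn$ symbols. It therefore fits into $|J|$ blocks of length $b$, and the $\Lambda_{u,j}$ are selection matrices.

\emph{The slots.} We need a list of slots in which, for each $k$, each relay belongs to $A_k$ in a fraction $1/r$ of the slots. Each user must be served in a fraction at least $\theta>0.28$ of them.

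For $\AG(m,d,q)$, take one slot for each affine map $\pi:\F_q^m\to\F_q^d$. Set $A_k=\pi^{-1}(e_k)$, where $e_0=0$ and $e_1,\dots,e_d$ is the standard basis. A given point lies in $A_k$ for a fraction $q^{-d}=1/r$ of the maps. If $\pi$ is bijective on a flat $u$, then the preimages in $u$ of $e_0,\dots,e_d$ affinely span $u$, so $u$ is served. This happens for a fraction
\[
\theta=\prod_{k=1}^d(1-q^{-k})>0.28 .
\]

For a Steiner system, take one slot for each pair of maps $c_0,c_1:[h]\to[r]$, with $A_k=c_k^{-1}(1)$. A user is served if it has one relay in $A_0$ and another in $A_1$. The fraction of such slots is at least
\[
\big(1-(1-\tfrac1r)^r\big)\big(1-(1-\tfrac1r)^{r-1}\big)\ge\tfrac12(1-e^{-1})>0.28.
\]

\emph{Combining the slots.} Let there be $S$ slots, and let $S'=\lceil\theta S\rceil$. Suppose first that $|\F|\ge S$. Take $S'L$ instances with the same parameters, in $L$ groups of $S'$. In each group and for each $j$, encode the $S'$ blocks $Y_j$ coordinatewise by one fixed $(S,S')$ Reed--Solomon code. Each slot now has $L$ coded blocks for each $j$, and we apply Lemma~\ref{lem:slot} to them.

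The encoding commutes with the map $(Y_j)\mapsto\sum_j\Lambda_{u,j}Y_j$. So in each group, user $u$ receives at least $S'$ positions of the encoding of its desired vectors, and it recovers them. Choose $F$ so that the instances of each kind come in multiples of $S'L$. The values of $b$ over all instances add up to $(1-\mu)F$. Hence
\begin{equation}
\label{eq:rates}
\begin{split}
R_1&\le\frac{(1+\epsilon)(1-\mu)}{\theta r}\sum_{k=0}^d\frac{|J|}{n_k},\\
R_2&\le\frac{(1+\epsilon)(1-\mu)(d+1)}{\theta r}.
\end{split}
\end{equation}

Now let $a=\lfloor n^{1/(d+1)}\rfloor$. Start with all $n_k=a$ and raise them to $a+1$, one at a time, until $|J|\ge n$. Then $|J|\le2n$ and $a\ge n^{1/(d+1)}/2$, so $|J|/n_k\le4n^{d/(d+1)}$. Taking $\epsilon=0.1$ gives the stated rates.

The same $F$ works for every field with at least $S$ elements, which proves generic achievability. For a smaller field, run the scheme over an extension field.
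\end{IEEEproof}

\section{Performance Analysis}
\label{sec:perf}
Both lower bounds begin by grouping files, as in the cut-set argument of \cite{MN}. Let $1\le s\le N$. Form $s$ long files, each made of $\lfloor N/s\rfloor$ original files, and set the remaining files to zero. Running the delivery $\lfloor N/s\rfloor$ times gives a scheme with $s$ files, the same rates and cache size
\[
M'=M/\lfloor N/s\rfloor .
\]
This preserves both kinds of linearity. We write $F$ again for the new file length.

With $s=1$ we have $M'=\mu$. Counting the symbols available to one user shows that every scheme satisfies
\begin{equation}
\label{eq:one}
R_1,R_2\ge(1-\mu)/r .
\end{equation}
So $R_2$ in Theorem~\ref{thm:ach} is optimal within a factor $4(d+1)$. Also, (\ref{eq:one}) implies Theorems~\ref{thm:ag} and~\ref{thm:design} below when $n<4$. In their proofs we assume $n\ge4$ and group the files with $s=\lfloor n/4\rfloor$. Since $\lfloor N/s\rfloor\ge N/(2s)\ge2N/n\ge2M$, we have
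\begin{equation}
\label{eq:group}
n/8\le s\le K/4,\qquad M'\le1/2 .
\end{equation}

\subsection{A lower bound for affine geometries}
The idea is to run the scheme on a different library for each user. We make these libraries linearly dependent, so that the users of any one relay see only a few independent ones. This amounts to tensoring the scheme with an auxiliary code. Tensor products were used to obstruct linear representations of matroids by Las Vergnas \cite{LV}, and to derive rank inequalities by B\'erczi et al.\ \cite{Tensor}.

An \emph{information set} of a linear code is a set of coordinates whose columns in a generator matrix form a basis.

\begin{lemma}
\label{lem:tensor}
In any network, let $\mathcal C$ be an $\F_q$-linear code of dimension $H\ge1$ whose coordinates are the users. Suppose that $\mathcal C$ has $s$ disjoint information sets, and that its restriction to the users of each relay has dimension at most $\delta$. Consider a scheme with $s$ files and cache size $M'$, whose server is linear over a finite field of the same characteristic as $\F_q$. Then
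\[
R_1\ge\frac{sH(1-M')}{h\delta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $p$ be the characteristic, and regard the scheme as one over $\F_p$. Run $\log_pq$ copies of it, one for each coordinate in an $\F_p$-basis of $\F_q$. This gives a scheme with the same parameters whose server is $\F_q$-linear.

Let $I_1,\dots,I_s$ be the information sets. Let the users in $I_l$ request file $l$, and let all other users request file $1$. Let $X_i$ be the matrix that the server then uses for relay $i$. Let $g_u\in\F_q^H$ be the columns of a generator matrix of $\mathcal C$. For a matrix $\Omega\in\F_q^{sF\times H}$, record the following.
\begin{itemize}
\item For each relay $i$, record the values of $X_i\Omega$ on a fixed basis of $\operatorname{span}\{g_u:i\in u\}$.
\item For each $u\in I_1\cup\dots\cup I_s$, record the cache content of $u$ when the library is $\Omega g_u$.
\end{itemize}
The record has at most $h\delta R_1F+sHM'F$ symbols.

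Let $u\in I_l$. By linearity, the record gives $X_i\Omega g_u$ for every $i\in u$. It therefore gives everything that $u$ sees when the library is $\Omega g_u$. So it gives $\Omega_lg_u$, where $\Omega_l$ is the $l$-th block of $F$ rows of $\Omega$. The vectors $g_u$, $u\in I_l$, form a basis, so the record determines each $\Omega_l$, and hence $\Omega$. Thus $sHF\le h\delta R_1F+sHM'F$.
\end{IEEEproof}

\begin{example}
The running example of \cite{TR} is $\AG(2,1,2)$, whose users are the six pairs in $[4]$. If $[4]\setminus u=\{a,b\}$ with $a<b$, put $g_u=e_a-e_b\in\F^4$. These vectors represent the graphic matroid of $K_4$, which is also used in \cite{Tensor}. Here $H=3$ and $\delta=2$, and both $\{12,23,34\}$ and $\{13,14,24\}$ are information sets. For $N=2$ and $M=0$, a linear server over any finite field therefore needs $R_1\ge3/4$. The cut-set bound is $2/3$.
\end{example}

\begin{theorem}
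\label{thm:ag}
On $\AG(m,d,q)$, every scheme whose server is linear over a finite field of the same characteristic as $\F_q$ satisfies
\[
R_1\ge\frac{(1-\mu)\,n^{d/(d+1)}}{32(d+1)\,r}.
\]
For arbitrary schemes, the same bound holds with $16q$ in place of $32(d+1)$.
\end{theorem}

\begin{IEEEproof}
Put $c=m-d$ and $x=s^{1/(d+1)}$. We have
\[
K=q^c\prod_{k=1}^d\frac{q^{c+k}-1}{q^k-1}<4q^{c(d+1)},
\]
so (\ref{eq:group}) gives $1\le x\le q^c$. Choose $\ell\in\{0,\dots,c-1\}$ with $q^\ell\le x\le q^{\ell+1}$, and let $a=\lceil x/q^\ell\rceil$. Then
\[
1\le a\le q,\qquad x\le aq^\ell\le2x .
\]

Consider the users of the form
\[
\{(y,\xi_1(y),\dots,\xi_c(y)):y\in\F_q^d\},
\]
where each $\xi_k$ is an affine function. Identify $\xi_k$ with its coefficient vector in $\F_q^{d+1}$. These users then form the set $(\F_q^{d+1})^c$, and those through a given relay form a product of $c$ affine hyperplanes. Our code will be zero on all other users.

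We use three codes on $\F_q^{d+1}$. For each, the \emph{ratio} is its dimension divided by the dimension of its restriction to an affine hyperplane.
\begin{enumerate}
\item The constant functions have ratio $1$ and have $q^{d+1}$ disjoint information sets.
\item The space of all functions has ratio $q$ and one information set.
\item Let $j=\lfloor q/a\rfloor$, and take the Reed--Muller code of polynomials of total degree less than $j$. As $1\le j\le q$, its ratio is
\[
\binom{j+d}{d+1}\Big/\binom{j+d-1}{d}=\frac{j+d}{d+1}>\frac{q}{a(d+1)}.
\]
Choose $a$ disjoint $j$-subsets of $\F_q$. Their products form $a^{d+1}$ disjoint grids. A polynomial of degree less than $j$ that vanishes on such a grid is zero, so each grid contains an information set.
\end{enumerate}

Let $\mathcal C$ be the tensor product of $\ell$ copies of the first code, $c-\ell-1$ copies of the second and one copy of the third. Products of information sets are information sets, so $\mathcal C$ has $(aq^\ell)^{d+1}\ge s$ disjoint ones. Dimensions multiply, both for the whole code and for its restriction to a product of hyperplanes. Hence
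\[
\frac H\delta>\frac{q^{c-\ell}}{a(d+1)}.
\]
Since $h=rq^c$, Lemma~\ref{lem:tensor} and (\ref{eq:group}) give
\[
R_1\ge\frac{s}{2(d+1)r\,aq^\ell}\ge\frac{s^{d/(d+1)}}{4(d+1)r}\ge\frac{n^{d/(d+1)}}{32(d+1)r}.
\]

For arbitrary schemes we use a cut. A flat of dimension $d+\ell+1$ has $rq^{\ell+1}\le rqx$ relays and contains at least $q^{(\ell+1)(d+1)}\ge s$ users. Let $s$ of these users request distinct files. Their caches and the signals of these relays determine the library, so $s\le sM'+rqxR_1$. Thus
\[
R_1\ge\frac{s^{d/(d+1)}}{2qr}\ge\frac{n^{d/(d+1)}}{16qr}.
\]
\end{IEEEproof}

\subsection{A lower bound for resolvable $2$-designs}
A general design has no coordinates from which to build a Reed--Muller code. We instead pass to the complex numbers and choose an inner product in which the files and the relay signals are well spread. This use of scaling follows Forster \cite{Forster} and the rank bounds for design matrices in \cite{BDWY,DGOS}. The next lemma is a variant of the scaling results of \cite{Forster,BCCT}. We prove the form that we need.

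\begin{lemma}
\label{lem:scale}
Let $V_i$ be finitely many subspaces of a finite-dimensional complex space $V$, with weights $w_i>0$, and let $\tau>0$. There are a subspace $U$ with $\tau\dim U\le\sum_iw_i\dim V_i$ and an inner product on $V/U$ such that
\[
\sum_iw_i\Pi_i\preceq\tau I ,
\]
where $\Pi_i$ is the orthogonal projection onto the image of $V_i$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta(U)=\tau\dim U-\sum_iw_i\dim(V_i\cap U)$. Choose a minimizer $U$ of largest dimension. Then $\Delta(U)\le\Delta(0)=0$, which gives the bound on $\dim U$.

For $U'\supset U$, the image of $V_i$ meets $U'/U$ in dimension $\dim(V_i\cap U')-\dim(V_i\cap U)$. After passing to $V/U$, we may therefore assume that $\Delta$ is positive on every nonzero subspace. Discard the zero subspaces $V_i$, identify the space with $\mathbb C^v$, and let the columns of $B_i$ be a basis of $V_i$. For Hermitian $G$ with $0\prec G\preceq I$, put
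\[
\Phi(G)=\sum_iw_i\log\det(B_i^*GB_i)-\tau\log\det G .
\]

We claim that $\Phi$ attains its infimum. Along a minimizing sequence, write the eigenvalues of $G$ as $e^{-t_j}$, with $t_1\ge\dots\ge t_v\ge t_{v+1}=0$. Pass to a subsequence on which the corresponding orthonormal eigenbases converge. Let $U_j$ be the span of the first $j$ limit vectors, and let $J_i$ be the set of $j$ with $V_i\cap U_j\ne V_i\cap U_{j-1}$.

In the limit basis, the minor of $B_i$ on the rows $J_i$ is nonzero, as one sees from an echelon basis of $V_i$. The Cauchy--Binet formula then gives, along the subsequence,
\[
\log\det(B_i^*GB_i)\ge-\sum_{j\in J_i}t_j-O(1).
\]
Summing by parts, we get
\[
\Phi(G)\ge\sum_{j=1}^v(t_j-t_{j+1})\Delta(U_j)-O(1).
\]
Every $\Delta(U_j)$ is positive, so $t_1$ stays bounded. The claim follows by compactness.

Use a minimizer as the inner product, and let $y$ be a unit vector for it. For $0<\epsilon<1$, subtracting $\epsilon|\langle\cdot,y\rangle|^2$ from the squared norm gives another admissible $G$. This changes $\Phi$ by
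\[
\sum_iw_i\log(1-\epsilon\|\Pi_iy\|^2)-\tau\log(1-\epsilon),
\]
which must be nonnegative. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\sum_iw_i\|\Pi_iy\|^2\le\tau$.
\end{IEEEproof}

\begin{theorem}
\label{thm:design}
On a resolvable $2$-design, every generically achievable triple satisfies
\[
R_1\ge\frac{(1-\mu)\sqrt n}{750\,r}.
\]
\end{theorem}

\begin{IEEEproof}
For fixed $F$, a linear scheme is a solution of a finite system of polynomial equations with integer coefficients, whose unknowns are the entries of its matrices. If there were no complex solution, the Nullstellensatz would express a nonzero integer as a combination of these equations with integer polynomial coefficients. This would exclude all but finitely many characteristics. So a linear scheme exists over $\mathbb C$. Group its files as in (\ref{eq:group}).

\emph{The requests.} List the users one parallel class after another. Cut the beginning of the list into $s$ consecutive segments of length $\beta=\lfloor K/s\rfloor$, and let segment $l$ request file $l$. The remaining users request anything, and are left out of all sums below. A class has $h/r$ users, so a segment meets at most $\tK/s+2$ classes. Each relay is therefore contained in at most $\tK/s+2$ users of each segment.

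\emph{The inner product.} Let $V=W_1\oplus\dots\oplus W_s$ be the space of linear forms on the library, where $W_l$ belongs to file $l$. Let $X_i\subset V$ be spanned by the symbols sent to relay $i$, and put $X(u)=\sum_{i\in u}X_i$. User $u$ decodes with a cache of dimension at most $F/2$, so
\[
\dim(W_{\sigma_u}\cap X(u))\ge F/2 .
\]
In particular, $R_1>0$.

Apply Lemma~\ref{lem:scale} with $\tau=8$, weight $1$ on each $W_l$ and weight $s/(hR_1)$ on each $X_i$. Then $\dim U\le sF/4$. The projections $Q_l$ and $P_i$ onto the images of $W_l$ and $X_i$ in $V/U$ satisfy
\begin{equation}
\label{eq:bessel}
\sum_lQ_l\preceq8I,\quad \sum_iP_i\preceq\frac{8hR_1}{s}I,\quad \tr P_i\le R_1F.
\end{equation}
Let $\rho_u$ be the dimension of the image of $W_{\sigma_u}\cap X(u)$ in $V/U$. We have $\rho_u\ge F/2-\dim(W_{\sigma_u}\cap U)$. Since the $W_l$ are independent, $\sum_l\dim(W_l\cap U)\le\dim U$. Hence
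\begin{equation}
\label{eq:low}
\sum_u\rho_u\ge\beta sF/4\ge KF/8 .
\end{equation}

\emph{One user.} Put
\[
S_u=\sum_{i\in u}P_i,\qquad E_u=\sum_{i,i'\in u,\ i\ne i'}\tr(P_iP_{i'}).
\]
The range of $S_u$ is the image of $X(u)$. Let $\Pi$ be the projection onto it. Since $\tr S_u^2=\tr S_u+E_u$ and $\tr\Pi\le\tr S_u$,
\[
\tr\big((S_u-\Pi)^2\big)=E_u-\tr S_u+\tr\Pi\le E_u .
\]
Let $Q$ be the projection onto the image of $W_{\sigma_u}\cap X(u)$. Then $Q\preceq\Pi$ and $Q\preceq Q_{\sigma_u}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\rho_u&=\tr(QS_u)+\tr\big(Q(\Pi-S_u)\big)\\
&\le\tr(Q_{\sigma_u}S_u)+\sqrt{\rho_uE_u}.
\end{align*}
As $\sqrt{\rho_uE_u}\le(\rho_u+E_u)/2$, this gives
\begin{equation}
\label{eq:local}
\rho_u\le2\tr(Q_{\sigma_u}S_u)+E_u .
\end{equation}

\emph{All users.} By the choice of requests and (\ref{eq:bessel}),
\[
\sum_u\tr(Q_{\sigma_u}S_u)\le8(\tK/s+2)\,hR_1F .
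\]
Each pair of relays lies in $\lambda$ users and $\tr(P_iP_{i'})\ge0$. So
\[
\sum_uE_u\le\lambda\tr\Big(\big(\textstyle\sum_iP_i\big)^2\Big)\le8\lambda h^2R_1^2F/s .
\]
The identity $\lambda(h-1)=\tK(r-1)$ implies $1\le\lambda\le\tK r/h$. Combine the last two bounds with (\ref{eq:low}) and (\ref{eq:local}), and divide by $KF=\tK hF/r$. This yields
\[
\frac18\le16rR_1\Big(\frac1s+\frac2{\tK}\Big)+\frac{8(rR_1)^2}{s}.
\]
Also $h/r\le\tK$, so $4s\le K\le\tK^2$ and $1/s+2/\tK\le2/\sqrt s$. With $x=rR_1/\sqrt s$, we obtain $1/8\le32x+8x^2$, which forces $x>1/260$. The theorem follows from $s\ge n/8$.
\end{IEEEproof}

\subsection{Comparison}
Theorems~\ref{thm:ach}--\ref{thm:design} give the orders stated in the introduction. When $\mu<1$ and $n\le\tK$, the rate $R_1$ in (\ref{eq:TR}) exceeds the bound of Theorem~\ref{thm:ach} by a factor $\Theta_d(n^{1/(d+1)})$.

The constants are much better on the plane $\AG(2,1,q)$, where $\theta=1-1/q$. For instance, let $M=0$ and $N=a^2$ for an integer $a\le q$. Use (\ref{eq:rates}) with $n_0=n_1=a$, and use Lemma~\ref{lem:tensor} with the Reed--Muller code above. The infimum $R_1^*$ over schemes with a linear server in the characteristic of $\F_q$ then satisfies
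\[
\frac{\sqrt N}{2q}\le R_1^*\le\frac{2\sqrt N}{q-1}.
\]

Cut-set bounds do not give this order. Two lines share at most one point, so by the Cauchy--Schwarz inequality any $s$ lines cover at least $sq^2/(q+s-1)$ points. A shared link serves $s$ users at rate at most $\min\{s,n\}$. Any bound obtained by merging the relays of a set of users into one shared link is therefore at most $1/q+n/q^2$.

Table~\ref{tab} compares the rates for $N\ge K$ and $\mu=1/(q+1)$, the first nonzero cache size in (\ref{eq:TR}). Here $n=q+1$, and the entries for our scheme follow from (\ref{eq:rates}) with $n_0=n_1=\lceil\sqrt n\rceil$. A gain appears already at $q=19$, where $n_0=4$ and $n_1=5$ give $R_1\le0.475(1+\epsilon)$.

\begin{table}[t]
\centering
\caption{The plane over $\F_q$ with $N\ge K$ and $\mu=1/(q+1)$}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & $R_1$ & $R_2$\\
\hline
Routing & $1$ & $1/(q+1)$\\
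Scheme of \cite{TR} & $1/2$ & $1/(q+1)$\\
Proposed scheme & $(2+o(1))/\sqrt q$ & $(2+o(1))/q$\\
\hline
Bound for either linear class & $\Omega(1/\sqrt q)$ & $1/(q+1)$\\
Cut-set bound & $O(1/q)$ & $1/(q+1)$\\
\hline
\end{tabular}
\end{table}

The gain has a price. The relay-to-user rate roughly doubles. Moreover, the scheme of \cite{TR} needs only $q(q+1)$ subfiles at this point, while the integer $L$ of Lemma~\ref{lem:slot} is already at least exponential in $h$.

\section{Conclusions}
\label{sec:concl}
On the $d$-flats of an affine geometry, the optimal server-to-relay rate has order $(1-\mu)n^{d/(d+1)}/r$ for linear servers in the characteristic of the geometry. On resolvable Steiner systems, the optimal generically achievable rate has order $(1-\mu)\sqrt n/r$. On large affine planes, these rates can be polynomially below the rate of \cite{TR} and polynomially above the cut-set bound.

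We have not proved these lower bounds, with constants independent of the network, for nonlinear servers or for linear schemes in an unrelated fixed characteristic. In particular, we do not know whether binary codes can do better on planes of large odd order. It is also open whether the rates of Theorem~\ref{thm:ach} can be reached with polynomial subpacketization.

\begin{thebibliography}{16}
\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~2856--2867, 2014.

\bibitem{Ji} M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015, pp.~695--699.

\bibitem{TR} L.~Tang and A.~Ramamoorthy, ``Coded caching for networks with the resolvability property,'' in \emph{Proc. IEEE ISIT}, 2016; arXiv:1605.01424.

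\bibitem{ZY} A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.

\bibitem{Asym} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``On the benefits of asymmetric coded cache placement in combination networks with end-user caches,'' arXiv:1802.10474.

\bibitem{IE} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.

\bibitem{SMK} S.~P. Shariatpanahi, S.~A. Motahari, and B.~H. Khalaj, ``Multi-server coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~7253--7271, 2016.

\bibitem{SRDS} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology,'' arXiv:1710.06752.

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, 1998.

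\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{LV} M.~Las Vergnas, ``On products of matroids,'' \emph{Discrete Math.}, vol.~36, 1981.

\bibitem{Tensor} K.~B\'erczi, B.~Geh\'er, A.~Imolay, L.~Lov\'asz, C.~Padr\'o, and T.~Schwarcz, ``Interaction between skew-representability, tensor products, extension properties, and rank inequalities,'' arXiv:2507.10709.

\bibitem{Forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.

\bibitem{BDWY} B.~Barak, Z.~Dvir, A.~Wigderson, and A.~Yehudayoff, ``Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes,'' in \emph{Proc. ACM STOC}, 2011.

\bibitem{DGOS} Z.~Dvir, A.~Garg, R.~Oliveira, and J.~Solymosi, ``Rank bounds for design matrices with block entries and geometric applications,'' arXiv:1610.08923.

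\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.
\end{thebibliography}
\end{document}
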